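# A short proof on narrowing the duality gap of the second-order-cone reformulation for the extended trust-region subproblem with two cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function over the unit ball with two linear cuts. Wang proved, for intersecting cuts and under the Slater condition, that a positive gap of the semidefinite relaxation with second-order-cone (SOC) constraints strictly decreases when the feasible region is split along any strict convex combination of the cuts. Her proof depends on a primal-dual characterization of the instances having a gap. We give a self-contained proof that consists in subtracting one rank-one matrix. It uses no duality and no exactness theorem, and it needs neither the Slater condition nor the intersection assumption.

**Keywords.** Extended trust-region subproblem, second-order-cone reformulation, semidefinite programming relaxation, duality gap.

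**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C26.

## 1. Introduction

This paper concerns the extended trust-region subproblem

$$
(\mathrm{ETR}_2)\qquad
\begin{aligned}
\min\ & d^TQ_0d+2b_0^Td\\
\text{s.t. }& \|d\|^2\le 1,\quad b_1^Td+c_1\ge 0,\quad b_2^Td+c_2\le 0,
\end{aligned}
$$

where $Q_0$ is a real symmetric matrix of order $n$, $b_0,b_1,b_2\in\mathbb R^n$ and $c_1,c_2\in\mathbb R$. Its semidefinite programming (SDP) relaxation can be strengthened by multiplying the cuts with each other and with the constraint $\|d\|\le1$. Following [5], we call the gap left by the strengthened relaxation the *SDPR-SOCR gap*.

In 2003, Sturm and Zhang [4] showed that no gap remains when there is a single cut, and Ye and Zhang [6] treated special cases with two cuts. In 2013, Burer and Anstreicher [2] established exactness for two parallel cuts and exhibited a gap for two intersecting ones. In 2015, Burer and Yang [3] extended exactness to any number of non-intersecting cuts. In 2016, Yuan, Wang, Ai and Shuai [7] characterized, under the Slater condition, the instances of $(\mathrm{ETR}_2)$ that have a gap.

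In 2024, Wang [5] split the feasible region by a hyperplane lying strictly between two intersecting cuts and relaxed the two parts separately. Her main result [5, Theorem 7] states that, under the Slater condition, this strictly narrows any positive SDPR-SOCR gap. Her proof, the only one we know of, is brief because it imports three results from [7]:

- strict feasibility of the relaxation and its dual (Proposition 2.1);
- the characterization of a gap through a primal-dual optimal pair (Theorem 2.7);
- a structural lemma on such pairs (Lemma 2.5).

Together they show that, at an optimal matrix, the two SOC constraints are active at nonparallel vectors. This is incompatible with the new SOC constraint.

Here we prove the theorem directly from the constraints. From any feasible matrix of either new relaxation we subtract a small multiple of a rank-one matrix generated by a feasible point of $(\mathrm{ETR}_2)$. The remainder only has to be feasible for the *original* relaxation, which is easy to arrange, and one subtraction already gives the strict inequality.

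The tools have earlier sources. Using the vector $Xp$ associated with a cut $p$, removing its rank-one term from $X$, and moving along a line to the boundary of the cone all go back to Sturm and Zhang [4]. Related rank-one arguments appear in [1, 3, 6]. Writing an old cut as a positive combination of the other cut and the new one is taken from [5]. Our contribution is the one-step argument that replaces the results of [7].

In what follows, $A\bullet B=\operatorname{tr}(AB)$, and $X\succeq0$ means that $X$ is symmetric positive semidefinite. We write $\mathrm{SOC}=\{(t,d^T)^T\in\mathbb R^{n+1}:\|d\|\le t\}$, with boundary $\partial(\mathrm{SOC})$ and interior $\operatorname{int}(\mathrm{SOC})$. The optimal value of a problem $(*)$ is $v(*)$, taken to be $+\infty$ if the problem is infeasible.

## 2. Main theoretical results

### 2.1. Some preliminaries

Put

$$
M_0=\begin{bmatrix}0&b_0^T\\ b_0&Q_0\end{bmatrix},\quad
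M_1=\begin{bmatrix}-1&0\\0&I\end{bmatrix},\quad
a_i=\begin{bmatrix}c_i\\ b_i\end{bmatrix}\ (i=1,2),\quad
e=\begin{bmatrix}1\\0\end{bmatrix},\quad E_{00}=ee^T.
$$

For $p,q\in\mathbb R^{n+1}$, define the cone

$$
K(p,q)=\{X\succeq0:\ M_1\bullet X\le0,\ \ Xp\in\mathrm{SOC},\ \ Xq\in\mathrm{SOC},\ \ p^TXq\ge0\}.
$$

It does not change when $p$ and $q$ are exchanged or multiplied by positive numbers. The strengthened relaxation of $(\mathrm{ETR}_2)$ is

$$
(SP)\qquad \min\{M_0\bullet X:\ X\in K(a_1,-a_2),\ E_{00}\bullet X=1\}.
$$

Let $a_3(\beta)=(1-\beta)a_1+\beta a_2$. The hyperplane $(1,d^T)a_3(\beta)=0$ splits the feasible region into two parts, whose relaxations [5, (18) and (19)] are

$$
\begin{aligned}
(\mathrm{SOCP}_1(\beta))\quad&\min\{M_0\bullet X:\ X\in K(-a_2,a_3(\beta)),\ Xa_1\in\mathrm{SOC},\ E_{00}\bullet X=1\},\\
(\mathrm{SOCP}_2(\beta))\quad&\min\{M_0\bullet X:\ X\in K(a_1,-a_3(\beta)),\ -Xa_2\in\mathrm{SOC},\ E_{00}\bullet X=1\}.
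\end{aligned}
$$

Their optimal values are denoted by $v_1(\beta)$ and $v_2(\beta)$. All three feasible sets are compact, since they are closed and their elements satisfy $X\succeq0$ and $\operatorname{tr}X\le2$.

We use two elementary facts. First, $x^TM_1x$ is negative on $\operatorname{int}(\mathrm{SOC})$ and zero on $\partial(\mathrm{SOC})$. Second, for $X\succeq0$ and $\varepsilon>0$, the Cauchy–Schwarz inequality $(u^TXy)^2\le(u^TXu)(y^TXy)$ gives

$$
X-\varepsilon(Xu)(Xu)^T\succeq0\qquad\text{whenever }\varepsilon\,u^TXu\le1. \tag{1}
$$

### 2.2. Narrowing the SDPR-SOCR gap by one subtraction

In the next lemma, $K(p,q)$ plays the role of a new relaxation and $K(p,p+q)$ that of the original one.

**Lemma 1.** *Let $X\in K(p,q)$ with $E_{00}\bullet X=1$, and put $r=p+q$. There is a nonzero $x\in\mathrm{SOC}\cap\operatorname{Range}(X)$ with $p^Tx\ge0$ and $r^Tx\ge0$ such that*

$$
X_\varepsilon:=X-\varepsilon xx^T\in K(p,r)\qquad\text{for all sufficiently small }\varepsilon>0.
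$$

**Proof.** Put $w=Xp\in\mathrm{SOC}$, and assume first that $w\ne0$. Since $q^TXp\ge0$ and $X\succeq0$,

$$
r^Tw\ge p^Tw>0. \tag{2}
$$

For any $x\in\operatorname{Range}(X)$ and small $\varepsilon$, we have $X_\varepsilon\succeq0$ by (1) and $p^TX_\varepsilon r>0$ by (2). The conditions on $X_\varepsilon$ that remain are

$$
M_1\bullet X_\varepsilon\le0,\qquad X_\varepsilon p\in\mathrm{SOC},\qquad X_\varepsilon r\in\mathrm{SOC}. \tag{3}
$$

*Case 1: $M_1\bullet X<0$ or $w\in\partial(\mathrm{SOC})$.* Take $x=w$, which has the required signs by (2). For small $\varepsilon$, either alternative gives $M_1\bullet X_\varepsilon\le0$, and

$$
X_\varepsilon p=(1-\varepsilon p^Tw)\,w\in\mathrm{SOC},\qquad
X_\varepsilon r=Xq+(1-\varepsilon r^Tw)\,w\in\mathrm{SOC}.
$$

*Case 2: $M_1\bullet X=0$ and $w\in\operatorname{int}(\mathrm{SOC})$.* The matrix $Y=X-ww^T/(p^Tw)$ is positive semidefinite by (1), and it satisfies $Yp=0$ and $M_1\bullet Y>0$. Its spectral decomposition therefore provides $z\in\operatorname{Range}(Y)\subseteq\operatorname{Range}(X)$ with $z^TM_1z>0$. We have $p^Tz=0$, and we choose the sign of $z$ so that $r^Tz\ge0$.

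The ray $w+tz$, $t\ge0$, starts inside $\mathrm{SOC}$ and leaves it, because $z^TM_1z>0$. Let $x$ be a point where it meets $\partial(\mathrm{SOC})$. Then $p^Tx>0$ and $r^Tx>0$ by (2), so $x\neq0$. Moreover $M_1\bullet X_\varepsilon=0$. Both $Xp=w$ and $Xr=w+Xq$ are interior points of $\mathrm{SOC}$, so (3) holds for small $\varepsilon$.

Finally, suppose that $Xp=0$. Every $x\in\operatorname{Range}(X)$ then gives $p^Tx=0$ and $X_\varepsilon p=0$, so the requirements involving $p$ hold automatically. If $Xr=Xq\ne0$, apply what has been proved to the pair $(r,0)$ in place of $(p,q)$. If $Xr=0$, the requirements involving $r$ are automatic too, and we use the pair $(e,0)$. This is allowed because, writing $X=\begin{bmatrix}1&s^T\\ s&S\end{bmatrix}$, we have $\|s\|^2\le\operatorname{tr}S\le1$ and hence $0\ne Xe\in\mathrm{SOC}$. $\square$

We can now prove the main result, which is [5, Theorem 7] without the Slater and intersection assumptions.

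**Theorem 2.** *If $v(\mathrm{ETR}_2)>v(SP)$, then for every $\beta\in(0,1)$,*

$$
\min\{v_1(\beta),v_2(\beta)\}>v(SP).
$$

**Proof.** Fix $i\in\{1,2\}$. If $(\mathrm{SOCP}_i(\beta))$ is infeasible, then $v_i(\beta)=+\infty>v(SP)$. Otherwise let $X$ be an optimal solution, and set

$$
(p,q)=\begin{cases}(-\beta a_2,\ a_3(\beta)),& i=1,\\ ((1-\beta)a_1,\ -a_3(\beta)),& i=2.\end{cases}
$$

Then $X\in K(p,q)$. The vectors $p$ and $p+q$ are $(1-\beta)a_1$ and $-\beta a_2$ in some order, so $K(p,p+q)=K(a_1,-a_2)$.

Take $x$ from Lemma 1. Its first component is positive, so we may rescale it to $x=(1,d^T)^T$. The conditions $x\in\mathrm{SOC}$, $a_1^Tx\ge0$ and $a_2^Tx\le0$ say that $d$ is feasible for $(\mathrm{ETR}_2)$, with objective value $x^TM_0x$. For a small $\varepsilon\in(0,1)$, the matrix $X'=(X-\varepsilon xx^T)/(1-\varepsilon)$ is feasible for $(SP)$. Therefore

$$
v_i(\beta)=(1-\varepsilon)\,M_0\bullet X'+\varepsilon\,x^TM_0x
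\ \ge\ (1-\varepsilon)\,v(SP)+\varepsilon\,v(\mathrm{ETR}_2)\ >\ v(SP).\qquad\square
$$

**Remark 3.** The construction of $x$ and $X'$ uses neither $M_0$ nor the optimality of $X$. Thus, for $0<\beta<1$, every feasible matrix of either new relaxation equals $(1-\varepsilon)X'+\varepsilon xx^T$ for some $\varepsilon\in(0,1)$, where $X'$ is feasible for $(SP)$ and $x=(1,d^T)^T$ with $d$ feasible for $(\mathrm{ETR}_2)$.

**Remark 4.** The endpoints $\beta=0$ and $\beta=1$ must be excluded from Theorem 2, since $(\mathrm{SOCP}_1(0))$ and $(\mathrm{SOCP}_2(1))$ both coincide with $(SP)$, as noted in [5].

## 3. Conclusion

We have given an elementary proof that splitting along $a_3(\beta)$, with $0<\beta<1$, strictly narrows every positive SDPR-SOCR gap of $(\mathrm{ETR}_2)$. Each feasible matrix of the new relaxations is a convex combination of a feasible matrix of $(SP)$ and, with positive weight, a rank-one matrix coming from a feasible point of $(\mathrm{ETR}_2)$. Finding that point takes only the Cauchy–Schwarz inequality, the spectral theorem and continuity.

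## References

[1] S. Burer, "A gentle, geometric introduction to copositive optimization", *Math. Program.* **151** (2015), pp. 89–116.

[2] S. Burer and K. M. Anstreicher, "Second-order-cone constraints for extended trust-region subproblems", *SIAM J. Optim.* **23** (2013), no. 1, pp. 432–451.

[3] S. Burer and B. Yang, "The trust region subproblem with non-intersecting linear constraints", *Math. Program.* **149** (2015), no. 1–2, pp. 253–264.

[4] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions", *Math. Oper. Res.* **28** (2003), no. 2, pp. 246–267.

[5] M. Wang, "New results on eliminating the duality gap of the second-order-cone reformulation for extended trust-region subproblem with two intersecting cuts", *C. R. Math.* **362** (2024), pp. 1497–1513.

[6] Y. Ye and S. Zhang, "New results on quadratic minimization", *SIAM J. Optim.* **14** (2003), no. 1, pp. 245–267.

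[7] J. Yuan, M. Wang, W. Ai and T. Shuai, "A necessary and sufficient condition of convexity for SOC reformulation of trust-region subproblem with two intersecting cuts", *Sci. China Math.* **59** (2016), no. 6, pp. 1127–1140.
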